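# PIVOT: Minimax Learning of Dynamic Treatment Regimes from Irregular Visits under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline learning of dynamic treatment regimes (DTRs) usually assume that decision times are aligned across patients and that all confounders are recorded. We show that when decisions are asynchronous, the second assumption can be replaced by a continuity condition. An arbitrary hidden process may drive visit times, treatment choices and outcomes, provided that decision rates and states are Hölder continuous, on average, in time and in the treatment path. No proxies, instruments, Markov structure or stationarity are needed. We propose PIVOT, a pessimistic algorithm that competes with every covered regime, although coverage itself is unobserved. With $n$ patients, Hölder exponent $\alpha$ and coverage coefficient $C$, the minimax suboptimality is
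$$\exp\Big\{-(1+o(1))\sqrt{8\alpha\log\rho\,\log n}\Big\},\qquad \rho=\frac{\sqrt C+1}{\sqrt C-1}.$$
This rate is attained without knowing $\alpha$ or $C$. For stationary hidden Markov dynamics, the minimax rate improves to $n^{-(\log\rho+o(1))/\log\log n}$. With aligned decision times, no algorithm is consistent.

## 1 Introduction

A DTR recommends a treatment at each of several decision points as a function of the patient's history (Murphy, 2003). Electronic health records are a natural source for learning such rules, but they pose three difficulties. Some treatments are never given to some patients. Visits occur at irregular times that depend on the patient's health. Clinicians also act on information that is never recorded.

Pessimism addresses the first difficulty (Jin et al., 2021; Uehara and Sun, 2022). The POLAR algorithm of Zhang et al. (2025) applies it to history-dependent DTRs by penalizing the reward where the fitted model is uncertain. Its analysis assumes aligned decision points and a behavior policy that depends only on the recorded history, and its authors leave asynchronous decisions open. Continuous-time causal inference accommodates irregular visits, usually by assuming no unmeasured confounding (Lok, 2008; Rytgaard et al., 2022).

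Methods that allow hidden confounders require other information about them. For confounded partially observed decision processes, Tennenholtz et al. (2020) and Lu et al. (2023) use proxies with invertibility or bridge-function conditions. In continuous time, Wendland et al. (2026) use observability of the hidden state, and Pennig et al. (2026) use instruments. Abbring and van den Berg (2003) identify effects from the timing of events, in a mixed proportional hazards model with time-constant heterogeneity. The deconfounder infers hidden variables from multiple treatments (Wang and Blei, 2019; Bica et al., 2020), which does not give nonparametric identification in general (D'Amour, 2019).

We show that irregular timing supplies the missing information. Patients who switch to a treatment at time $v$ are selected in proportion to a hidden decision rate $x(v)$, so they should be weighted by $1/x(v)$. This rate cannot be consistently estimated for any patient. However, powers of its local averages have unbiased estimators, built from nearby visits that renew the same treatment, and $1/x$ is close to a polynomial. PIVOT (pessimistic inversion of visit times) is based on this observation.

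We make three contributions. First, we prove that covered regimes can be learned under a nonparametric, time-varying hidden confounder. Second, we determine the minimax rate, including the constant in the exponent, and attain it adaptively under partial coverage. Third, we determine the faster minimax rate for stationary hidden Markov dynamics. To our knowledge, these are the first minimax rates for confounded sequential decisions without proxies, instruments or a model of the confounder.

Several tools come from earlier work. Unbiased estimation of Chebyshev polynomials and the dual moment-matching bound follow Wu and Yang (2019). Polynomials in an unknown propensity appear in Lee and Weidner (2021), and polynomial bias reduction for panels with static heterogeneity appears in Beyhum et al. (2026). The map $w\mapsto2w-w^2$, which we use for pessimism, is familiar from twicing kernels (Newey et al., 2004).

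Section 2 gives the model, Section 3 the algorithm, Section 4 the theory and Section 5 a discussion. All proofs are in the Supplementary Materials.

## 2 Preliminaries

**Patients and data.** Follow-up is the interval $[0,1)$. The action set $\mathcal A$ is finite and contains $0$ and $1$. The state space $\mathcal S$ is a separable metric space. A treatment path is a right-continuous step function $\bar a:[0,1)\to\mathcal A$.

A patient is a point $\omega$ of an arbitrary probability space, and $\omega$ is never observed. For each path $\bar a$, the patient has potential states $S_t(\bar a)\in\mathcal S$ and potential decision rates $d_{c,t}(\bar a)\in[0,1]$, $c\in\mathcal A$. These are jointly measurable and depend on $\bar a$ only through its restriction to $[0,t)$.

Given $\omega$, visits that prescribe $c$ occur with stochastic intensity $b\,d_{c,t}(\bar A)$. Here $b$ is a known upper bound, and we write $\beta=b|\mathcal A|$. The realized path $\bar A$ equals $0$ before the first visit and the latest prescription afterwards. Each visit, including one that renews the current treatment, records its time $v$, its prescription and $S_v(\bar A)$. The dataset consists of $n$ independent patients. Because the rates and the states are both functions of $\omega$, visit times and treatment choices are confounded.

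**Assumption 1 (Continuity).** There are $\lambda>0$ and $\alpha\in(0,1]$ such that, for all $c,t,t',\bar a,\bar a'$,
$$\|d_{c,t}(\bar a)-d_{c,t'}(\bar a')\|_{L^2}\le\lambda\delta^\alpha,\qquad \mathbb E\,\mathrm{dist}\big(S_t(\bar a),S_{t'}(\bar a')\big)\le\lambda\delta^\alpha,$$
where $\delta=|t-t'|+\mathrm{Leb}\{\bar a\ne\bar a'\}$.

Thus a visit affects the future only through the treatment given, and a treatment given briefly has little effect.

**Example 1 (Hidden jump process).** Let $X_t$ take values in a standard Borel space, and let it contain its own past if desired. At the events of a Poisson clock of rate $\nu$, it is redrawn from a kernel depending on the time, on $X_{t-}$ and on the current treatment. Set $S_t=o(X_{t-})$ and $d_{c,t}=d_c(X_{t-})$ for arbitrary maps $o,d_c$, with $\mathrm{dist}\le1$. Two potential states can differ only if a clock event falls in a set of length at most $\delta$. Hence Assumption 1 holds with $\alpha=1/2$.

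**Example 2 (Hidden diffusion).** Let $dX_t=f(t,X_t,\bar a(t))\,dt+\sigma(t,X_t,\bar a(t))\,dB_t$, with bounded coefficients that are uniformly Lipschitz in $X_t$. Let $o$ and $d_c$ be Lipschitz. Gronwall's inequality gives $\alpha=1/2$, and $\alpha=1$ if $\sigma=0$.

**Regimes.** The target is an ordinary $K$-stage DTR. Fix times $0=t_1<\dots<t_{K+1}<t_{K+2}=1$. At time $t_k$, $k\le K$, a policy $\pi$ draws $a_k\sim\pi_k(\cdot\mid h_k)$, where $h_k=(s_1,a_1,\dots,s_k)$.

We identify $\mathbf a\in\mathcal A^K$ with the path equal to $a_k$ on the stage $[t_k,t_{k+1})$, with $a_{K+1}=a_K$. Put $\mathbf S(\mathbf a)=(S_{t_k}(\mathbf a))_{k\le K+1}$. For a known total reward $r\in[0,1]$, the value of $\pi$ is
$$V^\pi=\sum_{\mathbf a}\mathbb E\,g^\pi_{\mathbf a}(\mathbf S(\mathbf a)),\qquad g^\pi_{\mathbf a}(\mathbf s)=r(\mathbf s,\mathbf a)\prod_{k=1}^K\pi_k(a_k\mid h_k).$$

**Assumption 2 (Policy class).** There is a constant $D$ such that every $g_{\mathbf a}^\pi$, $\pi\in\Pi$, is $D$-Lipschitz for $\sum_k\mathrm{dist}(s_k,s'_k)$. For $\epsilon\in(0,1)$, the class $\Pi$ has an $\epsilon$-net of log-cardinality at most $D\epsilon^{-D}$ for the distance $\max_{\mathbf a}\|g^\pi_{\mathbf a}-g^{\pi'}_{\mathbf a}\|_\infty$.

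This covers all policies when $\mathcal S$ is finite. For a Lipschitz reward, it also covers all policies with a fixed Lipschitz constant on a compact Euclidean state space.

**Definition 1 (Partial coverage).** For $C>1$, a policy $\pi$ is *$C$-covered* if, for each $\mathbf a$, almost surely on the event that $\prod_k\pi_k(a_k\mid h_k)>0$ at $\mathbf s=\mathbf S(\mathbf a)$,
$$d_{\mathbf a(t),t}(\mathbf a)\ge 1/C\quad\text{for all }t.$$

The rates of all other decisions may vanish. Even for a covered policy, no observed patient switches treatment exactly at the times $t_k$.

## 3 Method

### 3.1 Overview of PIVOT

PIVOT multiplies the reward by $1-\Gamma$, for a penalty $\Gamma\ge0$ that is small along covered trajectories. Unlike the uncertainty quantifier of POLAR, $\Gamma$ depends on hidden quantities and is never computed. We estimate the penalized value directly.

The tuning parameters are
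$$L=\sqrt{\log n},\qquad \iota=(\log\log n)^{1/8},\qquad \rho=\frac{\sqrt C+1}{\sqrt C-1},\qquad N=\Big\lfloor(1-1/\iota)L\sqrt{2\alpha/\log\rho}\Big\rfloor,$$
$$\bar m=K+1+\lceil L/\iota^4\rceil,\qquad \eta=e^{-\iota^2L},\qquad \Delta_j=\Delta_*\,\rho^{-(N-j)/\alpha}\quad(0\le j\le N).$$
Here $\Delta_*$ is half the length of the shortest of the $K+1$ stages. We take $n$ large enough that $\eta\le\Delta_0$.

Let $T_i$ be the Chebyshev polynomials and $y(x)=(C+1-2Cx)/(C-1)$. Define $q_0=\sqrt C$ and $q_i(x)=2\sqrt C\rho^{-i}T_i(y(x))$ for $i\ge1$. The identity $1+2\sum_{i\ge1}z^iT_i(y)=(1-z^2)/(1-2zy+z^2)$, at $z=1/\rho$, gives
$$\sum_{i\ge0}x\,q_i(x)=1,\qquad |q_i(x)|\le2\sqrt C\rho^{-i}\qquad(1/C\le x\le1).\tag{1}$$

### 3.2 The modified DTR

Fix $\mathbf a$. Write $x(t)=d_{\mathbf a(t),t}(\mathbf a)$, and let $\bar x(I)$ be its average over an interval $I$. A visit at time $v$ is *concordant* if it prescribes $\mathbf a(v)$, and *discordant* otherwise.

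Let $\mathcal T$ consist of $t_1,\dots,t_{K+1}$ and the discordant visit times in $\bigcup_{k\le K+1}(t_k,t_{k+1}-\eta)$, and put $m=|\mathcal T|$. These are the times at which we require a prompt concordant visit. For each such $v$, let $I_v=(v,v+\eta)$. Let $I_{v,j}=(v,v+\Delta_j)$ if $v$ is in the first half of its stage, and $I_{v,j}=(v-\Delta_j,v)$ otherwise. All these windows lie in the stage of $v$. Define
$$w=\mathbf 1\{m\le\bar m\}\sum_{j=0}^N\ \sum_{\mathbf i\in\mathbb N_0^{\mathcal T}:\,|\mathbf i|=j}\ \prod_{v\in\mathcal T}\bar x(I_v)\,q_{i_v}\big(\bar x(I_{v,j})\big),\qquad \Gamma=(1-w)^2,\tag{2}$$
where $|\mathbf i|=\sum_vi_v$. By (1), $w$ is close to $1$ along covered trajectories. Terms of higher degree have smaller coefficients, so they can use longer windows. This choice is what yields the sharp constant.

Let $\widetilde{\mathbb E}_{\mathbf a}$ refer to an auxiliary experiment in which the patient receives $\mathbf a$ and visits occur at rates $b\,d_{c,t}(\mathbf a)$, but their prescriptions are ignored. The modified value is
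$$\widetilde V^\pi=\sum_{\mathbf a}\widetilde{\mathbb E}_{\mathbf a}\big[g^\pi_{\mathbf a}(\mathbf S(\mathbf a))(1-\Gamma)\big].$$

### 3.3 Estimating the modified value

Given the discordant visits, $1-\Gamma=2w-w^2$ is a known polynomial in the averages $\bar x(I)$. Replace each monomial $\prod_{l=1}^\kappa\bar x(J_l)$ by
$$U=\sum_{u_1,\dots,u_\kappa}\ \prod_{l=1}^\kappa\frac{\mathbf 1\{u_l\in J_l\}}{b|J_l|},\tag{3}$$
where the sum is over ordered tuples of distinct concordant visits. Call the result $W_{\mathbf a}$. It depends only on visit times and prescriptions.

Every monomial contains every $\bar x(I_v)$. Hence $W_{\mathbf a}=0$ unless each $I_v$ contains a concordant visit. Let $\widehat{\mathbf S}$ list the states recorded at the first visits after $t_1,\dots,t_{K+1}$. It is defined whenever $W_{\mathbf a}\neq0$.

**Algorithm 1 (PIVOT).**

1. For each patient $i$ and each $\mathbf a$, compute $W_{\mathbf a}^{(i)}$ and $\widehat{\mathbf S}^{(i)}$.
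2. Set $\widehat V^\pi=n^{-1}\sum_{i=1}^n\sum_{\mathbf a}W_{\mathbf a}^{(i)}\,g^\pi_{\mathbf a}(\widehat{\mathbf S}^{(i)})$.
3. Return $\widehat\pi\in\Pi$ maximizing $\widehat V^\pi$ to within $1/n$.

For finite $\mathcal S$ and unrestricted $\Pi$, step 3 is backward induction on the tree of histories.

## 4 Theory

Following Zhang et al. (2025), we split the suboptimality against a comparator $\pi^\dagger$ into three terms:
$$V^{\pi^\dagger}-V^{\widehat\pi}=\underbrace{V^{\pi^\dagger}-\widetilde V^{\pi^\dagger}}_{(a)}+\underbrace{\widetilde V^{\pi^\dagger}-\widetilde V^{\widehat\pi}}_{(b)}+\underbrace{\widetilde V^{\widehat\pi}-V^{\widehat\pi}}_{(c)}.\tag{4}$$
Term $(a)$ is the penalty paid by the comparator, and $(b)$ is an estimation error. Term $(c)$ is never positive.

### 4.1 Main theoretical results

**Theorem 1 (Suboptimality of PIVOT).** *Suppose Assumptions 1 and 2 hold. There is $n_0$, depending only on $b,|\mathcal A|,(t_k),\lambda,\alpha,C,D$, such that for $n\ge n_0$ and every $C$-covered $\pi^\dagger\in\Pi$,*
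$$\mathbb E\big(V^{\pi^\dagger}-V^{\widehat\pi}\big)_+\le\exp\Big\{-(1-2/\iota)\sqrt{8\alpha\log\rho\,\log n}\Big\}.$$

The bound is uniform over the hidden process. Its leading exponent does not involve the number of stages or the dimension of the state. That exponent cannot be improved.

**Theorem 2 (Minimax lower bound).** *Fix $b,\mathcal A,(t_k),\lambda,\alpha,C$. Let $\mathcal S=\{0,1\}$ and $r=s_{K+1}$, and let $\Pi$ contain all policies. There is $c_{\rm lower}>0$ such that, for every $n$,*
$$\inf_{\widehat\pi}\sup_M\ \mathbb E_M\Big[\max_\pi V_M^\pi-V_M^{\widehat\pi}\Big]\ge c_{\rm lower}\exp\Big\{-\sqrt{8\alpha\log\rho\,\log n}\Big\}.$$
*The supremum is over models $M$ that satisfy Assumption 1 and in which every policy is $C$-covered. The bound holds even if the whole state path is observed.*

**Corollary 1 (Sample complexity).** *In the setting of Theorem 2, consider the models that satisfy Assumption 1 and have a $C$-covered optimal policy. The smallest sample size $n(\epsilon)$ giving worst-case expected suboptimality at most $\epsilon$ satisfies*
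$$\log n(\epsilon)=(1+o(1))\,\frac{\log^2(1/\epsilon)}{8\alpha\log\rho}\qquad(\epsilon\to0).$$

Neither $C$ nor $\alpha$ is observable. Since every tuning gives a pessimistic value, we can maximize over the tuning as well.

**Corollary 2 (Adaptation).** *Fix a compact rectangle in $(1,\infty)\times(0,1]$ and a regular grid on it, of mesh of order $1/\iota$, that includes the corners. In step 3, replace $\widehat V^\pi$ by its maximum over tuning pairs in the grid. Then the bound of Theorem 1 holds for every true $(C,\alpha)$ in the rectangle, with $O(1/\iota)$ in place of $2/\iota$.*

**Remark 1.** Some restriction on the direct effect of a visit is necessary. Suppose rates could change at the first visit. Take two equally likely hidden types whose first visit has constant density $f$ or $2f$ on $(0,t_2)$. Let all prescriptions, and all other visit rates, be independent of type. Let a binary outcome be determined by the treatment at an independent uniform time in $(0,t_2)$.

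Give every treatment other than $1$ success probability $1/2$. Under treatment $1$, the type-specific success probabilities $(1,1/4)$ and $(0,3/4)$ produce the same law of the data, because $1+2\cdot\frac14=0+2\cdot\frac34$. Their means are $5/8$ and $3/8$, so the optimal treatments differ.

### 4.2 Theoretical results for stationary dynamics

Call Example 1 *stationary* if its kernels $P_c(x,\cdot)$ do not depend on time. This is a confounded partially observed Markov decision process in continuous time. The hidden space and the observation map remain arbitrary.

**Theorem 3 (Minimax rate for stationary dynamics).** *Let $\mathcal S$ be finite, let $\Pi$ contain all policies, and let $\nu>0$ and $C$ be known. Over stationary models with a $C$-covered optimal policy, the minimax expected suboptimality is at most*
$$\rho^{-(1+o(1))\log n/\log\log n}.$$
*For $\mathcal S=\{0,1\}$ and $r=s_{K+1}$, a lower bound of the same form holds.*

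The last result shows that these guarantees depend on the timing of the visits.

**Proposition 1 (Aligned decisions).** *Let $\mathcal S=\{0,1\}$ and $r=s_{K+1}$. Suppose instead that visits occur at $N'$ fixed times, with prescription $c$ drawn with probability proportional to $d_{c,t}$. For every $n$ and every algorithm, there is a stationary model with all $d_c\ge1/C$ on which the expected suboptimality is at least $(1-e^{-\nu t_{K+1}})\rho^{-N'}/4$.*

## 5 Conclusion and Discussion

Asynchronous decisions carry information about the hidden variables that drive them. Under a continuity condition, this information suffices to compete with any covered regime. The required sample size is quasi-polynomial in the accuracy, and it remains superpolynomial even for stationary dynamics.

The results have three limitations. First, our assumptions neither imply nor follow from the absence of unmeasured confounding. They exclude scheduled appointments, refractory periods and an instantaneous preference for the current treatment. Second, the information comes from rare clusters of visits, and the $o(1)$ terms decay slowly. PIVOT establishes what is statistically possible, and we have not evaluated it empirically. Third, the horizon and the rate bounds are fixed, and the constants can grow rapidly with them.

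# Supplementary Materials

Implied constants depend only on the fixed parameters of the result being proved. They are uniform for $(C,\alpha)$ in compact subsets of $(1,\infty)\times(0,1]$. We use three standard facts.

**Likelihood** (Jacod, 1975). Let $\ell$ denote the log of visit times and prescriptions, $|\ell|$ its size and $\bar a_\ell$ its treatment path. Let $\mathbb Q$ be the law of $\ell$ when the prescriptions arrive as independent Poisson processes of rate $b$. Define
$$\Lambda(\ell,\bar a)=\prod_{(v,c)\in\ell}d_{c,v}(\bar a)\cdot\exp\Big\{b\sum_c\int_0^1(1-d_{c,t}(\bar a))\,dt\Big\}\le e^\beta.$$
Given $\omega$, the observed log has $\mathbb Q$-density $\Lambda(\ell,\bar a_\ell)$. In the auxiliary experiment, it has density $\Lambda(\ell,\mathbf a)$ and consists of independent Poisson processes.

**Mecke formula** (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\Xi$ with intensity $\gamma(t)$ and any $F\ge0$,
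$$\mathbb E\sum_{u_1,\dots,u_\kappa\in\Xi\ \text{distinct}}F(u,\Xi)=\int\mathbb E\,F\big(u,\Xi\cup\{u_1,\dots,u_\kappa\}\big)\prod_l\gamma(u_l)\,du.$$

**Maximal inequality.** For a finite class $\mathcal F$ with envelope $F$, symmetrization and the sub-Gaussian maximal inequality bound the expected largest deviation of the sample means by $2\{2\log(2|\mathcal F|)\,\mathbb EF^2/n\}^{1/2}$.

## A Proofs

### A.1 Proofs of Theorem 1 and Corollary 2

The following two lemmas are proved in Section B.

**Lemma S1 (Estimation).** *For large $n$, $\mathbb E\sup_{\pi\in\Pi}|\widehat V^\pi-\widetilde V^\pi|\le e^{-\iota L}$. This requires no coverage, and the exponent in Assumption 1 may differ from the one used for tuning.*

**Lemma S2 (Pessimism).** *Every policy satisfies $\widetilde V^\pi\le V^\pi$. Every $C$-covered policy satisfies $V^\pi-\widetilde V^\pi\le\rho^{-2N}e^{O(N^{2/3})}$.*

*Proof of Theorem 1.* In (4), term $(b)$ is at most $2\sup_\pi|\widehat V^\pi-\widetilde V^\pi|+1/n$. The lemmas therefore give
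$$\mathbb E\big(V^{\pi^\dagger}-V^{\widehat\pi}\big)_+\le\rho^{-2N}e^{O(N^{2/3})}+2e^{-\iota L}+1/n.$$
We have $2N\log\rho=(1-1/\iota)L\sqrt{8\alpha\log\rho}+O(1)$ and $N^{2/3}=o(L/\iota)$. Since $\iota\to\infty$, the claim follows. ∎

*Proof of Corollary 2.* The maximum of $\widetilde V^\pi$ over the $O(\iota^2)$ grid points is at most $V^\pi$. By Lemma S1, it is estimated uniformly in $\pi$ with expected error $O(\iota^2)e^{-\iota L}$.

Choose a grid point with $C'\ge C$ and $\alpha'\le\alpha$, within $O(1/\iota)$ of the truth. The comparator is $C'$-covered, and Assumption 1 holds with $(2\lambda,\alpha')$ because $\delta\le2$. Apply Lemma S2 at this point and argue as above. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

*A moment-matching variable.* In this subsection, $N\ge1$ is an integer to be chosen. Let $1/C=z_0<\dots<z_N=1$ satisfy $y(z_i)=\cos(i\pi/N)$, and put $\chi_i=\prod_{j\ne i}z_j/(z_j-z_i)$. Lagrange interpolation gives $\sum_i\chi_if(z_i)=f(0)$ for polynomials $f$ of degree at most $N$. Since $\chi_i$ has sign $(-1)^i$, taking $f=T_N\circ y$ gives
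$$\Sigma_N:=\sum_i|\chi_i|=T_N(y(0))=(\rho^N+\rho^{-N})/2\le\rho^N.$$
Let $Z=z_i$ with probability $|\chi_i|/\Sigma_N$, and set $\sigma(z_i)=(-1)^i$. Then
$$\mathbb E[\sigma(Z)f(Z)]=f(0)/\Sigma_N\qquad(\deg f\le N).\tag{S1}$$

*Two models.* Set
$$N=\Big\lceil\sqrt{2\alpha\log(2n)/\log\rho}\Big\rceil,\qquad \Delta=\tfrac12\min(t_2,1/\beta)\,\rho^{-N/(2\alpha)},\qquad p=\min(1,\lambda)^2\Delta^{2\alpha}.$$
Let $\psi(t)$ equal $1$ on $[0,\Delta]$, decrease linearly to $0$ at $2\Delta$, and vanish afterwards. A patient consists of four independent variables: $Z$, $B\sim\mathrm{Bernoulli}(p)$, $\zeta\sim\mathrm{Unif}(0,\Delta)$, and a fair coin.

In model $\theta\in\{-1,1\}$, put $Y(1)=(1+\theta\sigma(Z))/2$, and let $Y(c)$ be the coin for $c\ne1$. Define
$$d_{1,t}=1-B\psi(t)(1-Z),\qquad d_{0,t}=1-B\psi(t)(Z-1/C),\qquad S_t(\bar a)=B\,\mathbf 1\{t>\zeta\}\,Y(\bar a(\zeta)).$$
All other rates equal $1$. Every rate lies in $[1/C,1]$, so every policy is $C$-covered. Both left-hand sides in Assumption 1 are at most $\sqrt p\min(1,\delta/\Delta)\le\lambda\delta^\alpha$. By (S1) with $f=1$,
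$$V_\theta^\pi=\frac p2+\frac{\theta p}{2\Sigma_N}\,\pi_1(1\mid 0).\tag{S2}$$

*Indistinguishability.* Reveal $B$, $\zeta$ and the entire state path. The density of the data can depend on $\theta$ only when $B=1$ and $\bar a_\ell(\zeta)=1$. In that case, given $B$ and $\zeta$, the joint density of the log and the outcome is
$$\tfrac12\,\mathbb E_Z\big[\Lambda(\ell,\bar a_\ell)(1\pm\theta\sigma(Z))\big].$$
The sum $\sum_cd_{c,t}$ does not depend on $Z$. Hence $\Lambda$ is a polynomial in $Z$ whose degree is at most the number of visits before $2\Delta$. It has a factor $Z$, because treatment $1$ was prescribed by time $\zeta\le\Delta$.

By (S1), the two laws agree on the event that at most $N$ visits occur before $2\Delta$. The complement has probability at most
$$(2\beta\Delta)^{N+1}\le\rho^{-N^2/(2\alpha)}\le1/(2n).$$
The laws of the two datasets are therefore within total variation distance $1/2$.

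By (S2), the two expected suboptimalities of any algorithm sum to at least $p/(4\Sigma_N)$. This is at least a constant times $\rho^{-2N}$. Since $2N\log\rho\le\sqrt{8\alpha\log\rho\log n}+O(1)$, Theorem 2 follows. Inverting the bounds of Theorems 1 and 2 gives Corollary 1. ∎

### A.3 Proofs of Theorem 3 and Proposition 1

Let $\mu_1$ be the law of $X_0$. The next lemma is proved in Section B.

**Lemma S3 (Hidden moments).** *In a stationary model, fix actions $c_1,\dots,c_m$. Let $Y_1\sim\mu_1$ and $Y_{l+1}\sim P_{c_l}(Y_l,\cdot)$ be the corresponding Markov chain. Let $f_l:\mathcal S\to[0,1]$, and let $e_l\ge1$ be integers with $\sum_le_l\le R$. Then*
$$\Theta=\mathbb E\prod_{l=1}^m d_{c_l}(Y_l)^{e_l}f_l(o(Y_l))$$
*has an estimator with mean absolute error at most $e^{O(R)}\{1/R!+(R^{R+2m}/n)^{1/2}\}$.*

*Upper bound.* Fix $\epsilon\in(0,1)$, and now set
$$N=\Big\lfloor\frac{(1-\epsilon)\log n}{2\log\log n}\Big\rfloor,\qquad \bar m=\Big\lceil\frac N{\sqrt{\log N}}\Big\rceil,\qquad R=2(N+\bar m).$$
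Fix $\mathbf a$, and let $m-1$ be the number of clock events before $t_{K+1}$. Let $Y_1,\dots,Y_m$ be the successive hidden states under $\mathbf a$. Let $c_l$ be the treatment at the $l$th event for $l<m$, and put $c_m=a_K$.

The event counts in the stages have known Poisson laws. Given these counts, $(Y_l)$ is the chain of Lemma S3, and each coordinate of $\mathbf S(\mathbf a)$ equals $o(Y_l)$ for a known $l$. With $x_l=d_{c_l}(Y_l)$, define
$$w=\mathbf 1\{m\le\bar m\}\sum_{|\mathbf i|\le N}\prod_{l=1}^m x_l\,q_{i_l}(x_l),\qquad \widetilde V^\pi=\sum_{\mathbf a}\mathbb E\big[g_{\mathbf a}^\pi(\mathbf S(\mathbf a))(2w-w^2)\big].$$
Then $\widetilde V^\pi\le V^\pi$ for all $\pi$.

Along a covered policy, all $x_l\ge1/C$. The proof of Lemma S2 applies with $\xi=0$ and with $\nu$ in place of $\beta$. Moreover, $\mathbb P(m>\bar m)\le\nu^{\bar m}/\bar m!=o(\rho^{-2N})$. Thus $V^\pi-\widetilde V^\pi\le\rho^{-2N}e^{O(N^{2/3})}$ for covered $\pi$.

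Each of the finitely many numbers $\mathbb E[\mathbf 1\{\mathbf S(\mathbf a)=\mathbf s\}(2w-w^2)]$ is a known linear combination of moments $\Theta$. The absolute coefficients sum to $e^{O(N)}$, by the coefficient bound in Section B.1. Lemma S3 therefore estimates $\widetilde V^\pi$, uniformly in $\pi$, with expected error
$$e^{O(N)}\big\{1/R!+(R^{R+2\bar m}/n)^{1/2}\big\}=n^{-(1-\epsilon)+o(1)}+n^{-\epsilon/2+o(1)}=o(\rho^{-2N}).$$
Maximize this estimate and use (4). Letting $\epsilon$ decrease to $0$ proves the upper bound.

*Lower bound.* Use the variables $Z$ and $Y(c)$ of Section A.2, with $N$ chosen below. Until the first clock event $\zeta$, the hidden state is $Z$, the observed state is $0$, and
$$d_1=Z,\qquad d_0=1+1/C-Z,\qquad d_c=1\ \text{ otherwise}.$$
At $\zeta$, the process enters an absorbing state with observation $Y(\bar a(\zeta))$ and all rates equal to $1$. This model is stationary, and every policy is $C$-covered.

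Let $p=1-e^{-\nu t_{K+1}}$. Let $u(\pi)\in[0,p]$ be the probability that $\zeta<t_{K+1}$ and $\pi$ gives treatment $1$ at $\zeta$. This event is independent of $Z$, and its probability does not depend on $\theta$. Hence $V_\theta^\pi=p/2+\theta u(\pi)/(2\Sigma_N)$.

As in Section A.2, the two laws agree on logs with at most $N$ visits. The complement has probability at most $\beta^{N+1}/(N+1)!$. This is below $1/(2n)$ for some $N=(1+o(1))\log n/\log\log n$. One of the two models then has expected suboptimality at least $p\rho^{-N}/8$. ∎

*Proof of Proposition 1.* Use the same pair of models with $N=N'$. Since $\sum_cd_c$ does not depend on $Z$, the likelihood of the prescriptions is a polynomial in $Z$ of degree at most $N'$. It vanishes at $0$ whenever the treatment at $\zeta$ is $1$. By (S1), the two laws of the data coincide. The two expected suboptimalities therefore sum to $p/(2\Sigma_{N'})$. ∎

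## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma S1

Fix $\mathbf a$ and write $W=W_{\mathbf a}$.

*Coefficients.* By the recurrence $T_{i+1}=2yT_i-T_{i-1}$, the absolute coefficients of $q_i$ sum to $e^{O(i+1)}$. There are at most $2^{N+\bar m}$ multi-indices in (2). Hence the absolute coefficients of $2w-w^2$ sum to $e^{O(N+\bar m)}=e^{O(L)}$.

Every monomial has degree $\kappa\le2(N+\bar m)$. Since $j(N-j)\le N^2/4$, its windows satisfy
$$\prod_l|J_l|^{-1}\le\eta^{-2\bar m}\max_{j\le N}\Delta_j^{-2j}\le\eta^{-2\bar m}\Delta_*^{-2N}\rho^{N^2/(2\alpha)}.\tag{S3}$$

*Moments.* Under $\mathbb Q$, condition on the discordant visits. The concordant visits form a Poisson process of rate $b$; let $n_c$ be their number. For the statistic (3), the Mecke formula gives $\mathbb E_{\mathbb Q}U=1$ and $\mathbb E_{\mathbb Q}[Un_c]=b+\kappa$. Therefore
$$\mathbb E_{\mathbb Q}\big[|W|(1+|\ell|)\big]\le e^{O(L)}.\tag{S4}$$
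Also $U\le n_c^\kappa\prod_l(b|J_l|)^{-1}$. The Mecke formula and the bound $(n_c+\kappa)^\kappa\le\kappa^\kappa e^{n_c}$ give
$$\mathbb E_{\mathbb Q}U^2\le\kappa^\kappa e^{2b}\prod_l(b|J_l|)^{-1}.$$
Our tuning ensures that
$$\kappa^\kappa=e^{O(L\log L)},\qquad \eta^{-2\bar m}=e^{O(L^2/\iota^2)},\qquad \rho^{N^2/(2\alpha)}\le ne^{-L^2/\iota}.$$
Minkowski's inequality, (S3) and $\Lambda\le e^\beta$ now show that, under the observed law and for large $n$,
$$\mathbb EW^2\le n\,e^{-L^2/(2\iota)}.\tag{S5}$$

*Bias.* Fix a log with $W(\ell)\ne0$. Then $m\le\bar m$, and each $I_v$ contains a concordant visit.

Take $t\in[t_k,t_{k+1}-\eta)$, and let $v$ be the last point of $\mathcal T$ with $v\le t$. If $t>v+\eta$, the interval $(v,t]$ contains a concordant visit and no discordant one, so $\bar a_\ell(t)=\mathbf a(t)$. It follows that
$$\mathrm{Leb}\{\bar a_\ell\ne\mathbf a\}\le(m+K+1)\eta\le2\bar m\eta.$$
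The visit defining the $k$th coordinate of $\widehat{\mathbf S}$ is within $\eta$ of $t_k$.

With $\ell$ fixed, these paths and times are deterministic, so Assumption 1 applies to them. Comparing the factors of $\Lambda$ one at a time, for $g=g^\pi_{\mathbf a}$ we obtain
$$\mathbb E_\omega\big|\Lambda(\ell,\bar a_\ell)g(\widehat{\mathbf S})-\Lambda(\ell,\mathbf a)g(\mathbf S(\mathbf a))\big|\le e^\beta\lambda\{|\ell|+\beta+D(K+1)\}(3\bar m\eta)^\alpha.$$
Here $\alpha$ is the exponent in Assumption 1. Multiply by $|W(\ell)|$, integrate over $\mathbb Q$ and use (S4):
$$\big|\mathbb E[Wg(\widehat{\mathbf S})]-\widetilde{\mathbb E}_{\mathbf a}[Wg(\mathbf S(\mathbf a))]\big|\le e^{O(L)}\eta^\alpha.$$
In the auxiliary experiment, given $\omega$ and the discordant visits, the concordant visits are Poisson with intensity $bx(t)$. By the Mecke formula, $W$ has conditional mean $2w-w^2$. Summing over $\mathbf a$ gives
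$$\sup_\pi|\mathbb E\widehat V^\pi-\widetilde V^\pi|\le e^{O(L)}\eta^\alpha.$$

*Fluctuation.* Apply the maximal inequality on an $\eta$-net of $\Pi$, with envelope $F=\sum_{\mathbf a}|W_{\mathbf a}|$. Passing from the net to $\Pi$ costs at most $2\eta\,\mathbb EF$. By Assumption 2, (S4) and (S5),
$$\mathbb E\sup_\pi|\widehat V^\pi-\mathbb E\widehat V^\pi|\le e^{O(\iota^2L)-L^2/(4\iota)}+e^{O(L)}\eta.$$
Since $\eta=e^{-\iota^2L}$, the bias and the fluctuation are both $o(e^{-\iota L})$. ∎

### B.2 Proof of Lemma S2

We have
$$V^\pi-\widetilde V^\pi=\sum_{\mathbf a}\widetilde{\mathbb E}_{\mathbf a}\big[g^\pi_{\mathbf a}(\mathbf S(\mathbf a))\,\Gamma\big]\ge0,$$
which is the first claim. For the second, fix $\mathbf a$. It suffices to bound the expectation of $\Gamma$ on the event that $x(t)\ge1/C$ for all $t$.

Given $\omega$, the random points of $\mathcal T$ form a Poisson process of intensity at most $\beta$. If $m>\bar m$, then $\Gamma=1$. By the Poisson tail bound, this has probability at most $e^{-\iota^4L/4}=o(\rho^{-2N})$ for large $n$.

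Suppose that $m\le\bar m$. For $v\in\bigcup_k[t_k,t_{k+1}-\eta)$, define
$$\xi(v)=\sum_{j=0}^N\rho^{-j}\big\{|\bar x(I_v)-x(v)|+|\bar x(I_{v,j})-x(v)|\big\},$$
and set $\xi=0$ elsewhere. The windows lie in the stage of $v$, and $\eta\le\Delta_j$. For each fixed $v$, Assumption 1 and Minkowski's inequality give
$$\|\xi(v)\|_{L^2}\le2\lambda\sum_{j=0}^N\rho^{-j}\Delta_j^\alpha\le2\lambda(N+1)\rho^{-N}.\tag{S6}$$

By (1), $1=\sum_{\mathbf i}\prod_vx(v)q_{i_v}(x(v))$, with absolute convergence. We compare this series with (2) term by term.

- A term with $|\mathbf i|=j>N$ has size at most $(2\sqrt C)^m\rho^{-j}$.
- For $|\mathbf i|=j\le N$, all averages lie in $[1/C,1]$, and $|T_i'|\le i^2$ on $[-1,1]$. The two products therefore differ by at most
$$O(N^2)(2\sqrt C)^m\rho^{-j}\sum_{v\in\mathcal T}\big\{|\bar x(I_v)-x(v)|+|\bar x(I_{v,j})-x(v)|\big\}.$$

The number of multi-indices with $|\mathbf i|=j$ is the coefficient of $z^j$ in $(1-z)^{-m}$. It is thus at most $\vartheta^{-m}(1-\vartheta)^{-j}$ for any $\vartheta\in(0,1)$. Take $\vartheta=N^{-1/3}$, so that $(1-\vartheta)\rho\ge\sqrt\rho$ for large $N$. Summing over $j$ gives
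$$|1-w|\le e^{O(N^{2/3})}(2\sqrt C/\vartheta)^m\Big\{\rho^{-N}+\sum_{v\in\mathcal T}\xi(v)\Big\}.$$
Put $G=8CN^{2/3}$. By Cauchy–Schwarz and $m+1\le2^m$,
$$\Gamma\le e^{O(N^{2/3})}G^m\Big\{\rho^{-2N}+\sum_{v\in\mathcal T}\xi(v)^2\Big\}.$$
Given $\omega$, the Poisson generating function and the Mecke formula bound the expectation of the right side by
$$e^{O(N^{2/3})}G^{K+2}e^{\beta G}\Big\{\rho^{-2N}+\sum_{k\le K+1}\xi(t_k)^2+\beta\int_0^1\xi(v)^2dv\Big\}.$$
Averaging over $\omega$ and using (S6) gives $\rho^{-2N}e^{O(N^{2/3})}$. ∎

### B.3 Proof of Lemma S3

*An operator form.* List $\kappa=\sum_le_l$ labels $c'_1,\dots,c'_\kappa$, consisting of $e_1$ copies of $c_1$, then $e_2$ copies of $c_2$, and so on. Let $f'_j=f_l$ at the first position of block $l$, and $f'_j=1$ elsewhere. Let $\mathcal J$ be the set of first positions of blocks $2,\dots,m$. Write $F_j$ for multiplication by $d_{c'_j}\cdot(f'_j\circ o)$. Then
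$$\Theta=\mu_1F_1H_2F_2\cdots H_\kappa F_\kappa\mathbf 1,$$
where $H_j=P_{c'_{j-1}}$ for $j\in\mathcal J$, and $H_j$ is the identity otherwise.

In the observational process, the hidden state and the current treatment form a Markov process with generator
$$\mathcal L\psi(x,a)=\nu\int\{\psi(x',a)-\psi(x,a)\}P_a(x,dx')+b\sum_cd_c(x)\{\psi(x,c)-\psi(x,a)\}.$$
Its norm is at most $\gamma=2\nu+2\beta$. For a function $\psi$ of $x$ alone, put $Q^a_\tau\psi=(e^{\tau\mathcal L}\psi)(\cdot,a)$. The second term of $\mathcal L$ vanishes on such functions. Hence $Q_0^a$ is the identity and
$$(1+\nu^{-1}\partial_\tau)Q_\tau^a\big|_{\tau=0}=P_a.$$
Define
$$\Phi(\tau)=\mu_1Q^0_{\tau_1}F_1Q^{c'_1}_{\tau_2}F_2\cdots Q^{c'_{\kappa-1}}_{\tau_\kappa}F_\kappa\mathbf 1,\qquad \mathcal G=\prod_{j\in\mathcal J}(1+\nu^{-1}\partial_{\tau_j}).$$
Then $\Theta=\mathcal G\Phi(0)$. Every partial derivative of $\Phi$ of order $s$ is bounded by $\gamma^s$.

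*An observable approximation.* For $h\le1/R$, let $\varphi_h(t)=6h^{-3}t(h-t)$ on $[0,h]$, and $0$ elsewhere. Put
$$\phi_h(\tau)=\prod_{j\notin\mathcal J}\varphi_h(\tau_j)\prod_{j\in\mathcal J}\big(\varphi_h-\nu^{-1}\varphi_h'\big)(\tau_j).$$
For one patient, define
$$U_h=b^{-\kappa}\sum_{v_1<\dots<v_\kappa}\phi_h(v_1,v_2-v_1,\dots,v_\kappa-v_{\kappa-1})\prod_jf'_j(S_{v_j}).$$
The sum is over visits, not necessarily consecutive, with prescriptions $c'_1,\dots,c'_\kappa$.

Applying the compensation formula and the Markov property at each selected visit gives $\mathbb EU_h=\int\phi_h\Phi$. Integration by parts turns this into
$$\Psi(h):=\int_{[0,1]^\kappa}(\mathcal G\Phi)(hz)\prod_j\varphi_1(z_j)\,dz.$$
Thus $\Psi(0)=\Theta$ and $|\Psi^{(R)}|\le(R\gamma)^R(1+\gamma/\nu)^m$.

*Extrapolation.* Take the sample means of $U_h$ at the nodes $h_i=(R+i)/(2R^2)$, $1\le i\le R$, and evaluate their interpolating polynomial at $0$. By the Lagrange remainder formula, the bias is at most
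$$\|\Psi^{(R)}\|_\infty\prod_ih_i\big/R!\le e^{O(R)}/R!.$$
The absolute interpolation weights sum to at most $\sum_i(2R)^{R-1}/\{(i-1)!(R-i)!\}=e^{O(R)}$.

At each node, $|U_{h_i}|\le e^{O(R)}R^{\kappa+m}\binom{|\ell|}{\kappa}$. Since $|\ell|$ is stochastically dominated by a Poisson variable of mean $\beta$,
$$\mathbb E\binom{|\ell|}{\kappa}^2\le\mathbb E\Big[2^{|\ell|}\binom{|\ell|}{\kappa}\Big]\le\frac{(2\beta)^\kappa e^\beta}{\kappa!}.$$
Using $R^\kappa/\kappa!\le e^R$ and $\kappa\le R$, we obtain $\mathbb EU_{h_i}^2\le e^{O(R)}R^{R+2m}$. Adding the bias and the standard error of the extrapolated mean proves the lemma. ∎
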